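# An Elementary Proof of the Oracle Inequality for Parsimonious Additive Models with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the oracle inequality of Ibrahim, Radchenko, Ben-David and Mazumder for $\ell_0$-penalized additive models with pairwise interactions. The original proof rests on the metric entropy of Sobolev classes and on chaining. We give a short proof that uses neither. Because the roughness penalty is quadratic, the noise in each candidate model is controlled by one Gaussian quadratic form, and Taylor's formula bounds its trace for every design. The resulting inequality has explicit constants and covers all positive smoothing parameters. We also determine how the constant depends on the noise level. This dependence is implicit in the original proof, and we show that it cannot be removed.

## 1. Introduction

Models that guide survey planning have to predict response rates well and also show which characteristics of an area drive the prediction. With this application in mind, Ibrahim et al. (2025) proposed the estimator `ELAAN-I`, which selects a few smooth main effects and pairwise interactions through an $\ell_0$ penalty. Their main theoretical result (Theorem 2.1 of that paper) compares the estimator with the best sparse additive approximation to the regression function. It requires neither conditions on the design nor a correctly specified model.

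The original proof first bounds the entropy of a class of additive functions. This step combines the Sobolev embedding theorem, an interpolation inequality, covering numbers of finite-dimensional balls and the theorem of Birman and Solomjak (1967). A chaining inequality and a rescaling argument then control the noise in each model, and a union bound covers all models.

**Methodological contributions.** We keep the union bound and the usual comparison of objective values, and replace the rest with two short calculations.

1. On a grid, each component is close to a piecewise affine function that depends linearly on it.
2. The supremum of the squared noise term over a model is therefore a weighted chi-squared variable whose weights lie in $[0,1]$ and have a small sum.

Both are proved in full. Beyond calculus, linear algebra and elementary probability, the proof uses only the Riesz representation theorem and the density of smooth functions in a Sobolev space. It also gives more than the original statement: leading constant one on the square-root scale, linear dependence on the number of components, and every confidence level.

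**Related Work.** Entropy arguments are the standard tool for sparse additive models; see Lin and Zhang (2006), Meier, van de Geer and Bühlmann (2009), and Tan and Zhang (2019). Hazimeh, Mazumder and Radchenko (2023) treat $\ell_0$ estimators with main effects only. For a single smoothness class, Muro and van de Geer (2015) study the square root of the penalized error, as we do, and bound it through Dudley's entropy integral.

Each of our ingredients has a precedent. Liang, Rakhlin and Sridharan (2015) evaluate the noise supremum of linear regression as a quadratic form. Arlot and Bach (2009) use Gaussian quadratic forms to select among linear smoothers with a trace penalty, and sharper tail bounds than we need appear in Laurent and Massart (2000). Bing and Wang (2026) prove oracle inequalities in expectation for one kernel ridge model with a linear part.

Bounding an effective dimension by a finite rank plus a uniformly small residual is also a known device; see Pagliana et al. (2020) and Vakili, Khezeli and Picheny (2020). The closest work to our trace bound is that of Janz, Akhavan and Tsybakov (2026), who study the maximum effective dimension over designs using residuals on a grid, including for Sobolev-type kernels. Averaged Taylor polynomials go back to Sobolev (see Dupont and Scott, 1980), and piecewise polynomials also underlie the Birman–Solomjak theorem. Our contribution is to assemble these ideas into a direct proof that quotes no entropy, eigenvalue, approximation or concentration theorem.

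**Organization.** Section 2 defines the estimator and states the results. Section 3 treats hierarchy constraints, and Section 4 concludes. All proofs are in the Supplementary Material below. The proof of the main theorem consists of Sections S2, S4 and S5, with notation from Section S1.

## 2. Statistical Models and Methodology

### 2.1. Sparse additive models with pairwise interactions

We work in the setting of Ibrahim et al. (2025). The points $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^p$ are fixed and arbitrary, and boldface turns a function into the vector of its values at these points. We observe $\mathbf y=\mathbf f^*+\boldsymbol\epsilon$, where $f^*$ is arbitrary and $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2I_n)$ with $\sigma>0$. Put $(\mathbf u,\mathbf v)_n=\mathbf u^\top\mathbf v/n$ and $\|\mathbf v\|_n^2=(\mathbf v,\mathbf v)_n$.

Let $\mathcal C_1$ and $\mathcal C_2$ be the Sobolev spaces $H^2$ on $[0,1]$ and $[0,1]^2$. Point values always refer to continuous versions. The roughness of a function in these spaces is, respectively,

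$$
\Omega(g)=\|g''\|_{L_2}^2,\qquad \Omega(g)=\|g_{uu}\|_{L_2}^2+\|g_{uv}\|_{L_2}^2+\|g_{vv}\|_{L_2}^2 .
$$

An additive function

$$
f(\mathbf x)=\sum_j f_j(x_j)+\sum_{j<k}f_{j,k}(x_j,x_k),\qquad f_j\in\mathcal C_1,\quad f_{j,k}\in\mathcal C_2,
$$

is always taken together with a choice of its components. Let $\Omega_{\rm gr}(f)$ be their total roughness, and let $G(f)$ count the components whose vectors of values are nonzero. The class $\mathcal C_{\rm gr}$ consists of the additive functions with $G(f)\le K$. In the original paper, the integer $K\ge1$ is a universal constant.

Given $\lambda_n>0$ and $\mu_n\ge0$, the estimator is any

$$
\widehat f_n\in\operatorname*{argmin}_{f\in\mathcal C_{\rm gr}}\ \|\mathbf y-\mathbf f\|_n^2+\lambda_n\Omega_{\rm gr}(f)+\mu_nG(f). \tag{1}
$$

A minimizer exists, because each of the finitely many sets of components gives an ordinary smoothing spline problem (Wahba, 1990).

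### 2.2. Statistical Theory

Let $r_n=n^{-1/3}$, and write the penalized prediction error as

$$
L(f)=\|\mathbf f-\mathbf f^*\|_n^2+\lambda_n\Omega_{\rm gr}(f)+\mu_nG(f).
$$

The theorem of Ibrahim et al. (2025) asserts that there are constants $c_1$ and $C$ such that the condition

$$
\lambda_n\ge c_1\sigma\Big[r_n^2+r_n\sqrt{\log(ep)/n}\Big] \tag{2}
$$

implies, with probability at least $1-1/p$,

$$
L(\widehat f_n)\le C\Big\{\inf_{f\in\mathcal C_{\rm gr}}L(f)+\sigma^2\Big[r_n^2+\frac{\log(ep)}n\Big]\Big\}. \tag{3}
$$

We prove the following more precise statement.

**Theorem 2.1.** *Let $\lambda_n>0$, $\mu_n\ge0$ and $t\ge0$, and set*

$$
\Delta=K\big[\lambda_n^{-1/2}+\log(ep)\big]+t,\qquad \eta=14\,\sigma\sqrt{\Delta/n}.
$$

*With probability at least $1-e^{-t}/p$,*

$$
\sqrt{L(\widehat f_n)}\le\inf_{f\in\mathcal C_{\rm gr}}\sqrt{L(f)}+\eta. \tag{4}
$$

*In particular, if $\lambda_n\ge\sigma r_n^2$, then with probability at least $1-1/p$,*

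$$
L(\widehat f_n)\le2\inf_{f\in\mathcal C_{\rm gr}}L(f)+392K\Big[\sigma^{3/2}r_n^2+\sigma^2\,\frac{\log(ep)}n\Big]. \tag{5}
$$

*Hence (2) implies (3) with $c_1=1$ and $C=392K\max(1,\sigma^{-1/2})$.*

These constants do not depend on $n$, $p$, the design, $f^*$ or the tuning parameters. The sparsity bound in Corollary 1 of the original paper follows as well.

**Corollary 1.** *Suppose that $f^*\in\mathcal C_{\rm gr}$ and $\mu_n>8K[\lambda_n\Omega_{\rm gr}(f^*)+\eta^2]$. Whenever (4) holds,*

$$
\|\widehat{\mathbf f}_n-\mathbf f^*\|_n^2\le2\big[\lambda_n\Omega_{\rm gr}(f^*)+\mu_nG(f^*)+\eta^2\big]
\quad\text{and}\quad G(\widehat f_n)\le G(f^*).
$$

**The role of the noise level.** Our constant $C$ grows as $\sigma\to0$. The original statement calls its constants universal, but its proof also treats $1/\sigma$ as a constant: the last step absorbs a term of order $\sigma[r_n^2+r_n\sqrt{\log(ep)/n}]$ into $\sigma^2[r_n^2+\log(ep)/n]$. The next result shows that no proof can avoid a dependence on $\sigma$. It is not used in proving Theorem 2.1.

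**Proposition 2.2.** *There is a numerical constant $c>0$ with the following property. Fix $\sigma>0$, $c_1>0$ and $p\ge2$. Let $f^*=0$ and $\mu_n=0$, and let (2) hold with equality. For a suitable sequence of designs,*

$$
\mathbb P\Big(L(\widehat f_n)\ge c\,(c_1\sigma)^{-1/2}\sigma^2r_n^2\Big)\to1\qquad(n\to\infty).
$$

In this example the right side of (3) is $(C+o(1))\sigma^2r_n^2$, which forces $C\ge c(c_1\sigma)^{-1/2}$. So the original statement is false if both constants must be uniform as $\sigma\to0$, and the factor $\sigma^{-1/2}$ in Theorem 2.1 has the best possible order. If (2) is replaced by the scale-free condition $\lambda_n\ge r_n^2$, then (4) gives (3) with $C=392K$ for every $\sigma$.

The supplement of the original paper also covers penalties on derivatives of order $m\ge2$. Section S7 gives the corresponding changes to our proof.

## 3. Incorporating hierarchy constraints

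The proof of Theorem 2.1 uses only two facts about the selection mechanism: feasible functions satisfy $G(f)\le K$, and the term $\mu_nG(f)$ is nonnegative. The theorem therefore remains true when $\mathcal C_{\rm gr}$ is replaced throughout by a subclass and $\mu_nG$ by any nonnegative penalty, provided the minimum is attained.

This covers identifiability constraints and different weights for main effects and interactions. It also covers strong hierarchy, under which an interaction may enter only with both of its main effects.

## 4. Conclusions

The two terms in the error rate have simple sources. Each component has at most a constant multiple of $1+\lambda_n^{-1/2}$ degrees of freedom, whatever the design, and selecting it costs a further multiple of $\log(ep)$. Like the original theorem, ours concerns global minimizers of (1), and makes no claim about the approximate solutions computed by coordinate descent.

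---

## Supplementary Material: technical details and proofs

### S1. Notation and preliminary results

Write $\lambda=\lambda_n$. We regard a main effect as the bivariate function $f_{j,j}(u,v)=f_j(u)$, which has the same roughness. All components then lie in $\mathcal C_2$ and are indexed by $\mathcal J=\{(j,k):1\le j\le k\le p\}$.

For $J\subseteq\mathcal J$, let $\mathcal F(J)$ be the vector space of families $h=(h_{j,k})_{(j,k)\in J}$ of elements of $\mathcal C_2$. For such a family, put

$$
\mathbf h=\Big(\sum_{(j,k)\in J}h_{j,k}(x_{ij},x_{ik})\Big)_{i=1}^n,\qquad
\|h\|_\lambda^2=\|\mathbf h\|_n^2+\lambda\sum_{(j,k)\in J}\Omega(h_{j,k}).
$$

For an integer $N\ge1$, a *cell* is a product of two of the intervals $[0,1/N),\dots,[1-1/N,1]$. The $N^2$ cells partition $[0,1]^2$. The following lemmas are proved in Sections S4 and S5.

**Lemma S1.** *There is a linear map $A$ on $\mathcal C_2$ such that $Ag$ is affine on each cell and*

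$$
\sup_{[0,1]^2}|g-Ag|^2\le 6\,\Omega(g)/N^2 .
$$

**Lemma S2.** *For each $J\subseteq\mathcal J$ there is a nonrandom symmetric matrix $S_J$ with eigenvalues in $[0,1]$ and $\operatorname{tr}S_J\le|J|(6+12\lambda^{-1/2})$, such that*

$$
(\mathbf v,\mathbf h)_n^2\le\frac{\mathbf v^\top S_J\mathbf v}{n}\,\|h\|_\lambda^2
\qquad\text{for all }\mathbf v\in\mathbb R^n,\ h\in\mathcal F(J).
$$

### S2. Proof of Theorem 2.1

If $Z\sim N(0,1)$ and $0\le\nu\le1$, Jensen's inequality gives $\mathbb Ee^{\nu Z^2/4}\le(\mathbb Ee^{Z^2/4})^\nu=2^{\nu/2}\le e^{\nu/2}$. Diagonalizing $S_J$, we obtain for $|J|\le2K$

$$
\mathbb E\exp\Big(\frac{\boldsymbol\epsilon^\top S_J\boldsymbol\epsilon}{4\sigma^2}\Big)\le\exp\big(\tfrac12\operatorname{tr}S_J\big)\le\exp\big(6K+12K\lambda^{-1/2}\big).
$$

There are at most $|\mathcal J|^{2K}\le p^{4K}$ nonempty sets $J$ with $|J|\le2K$. By Markov's inequality, the probability that $\boldsymbol\epsilon^\top S_J\boldsymbol\epsilon>49\sigma^2\Delta$ for one of them is at most

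$$
\exp\big(4K\log p+6K+12K\lambda^{-1/2}-12\Delta\big)\le e^{-t}/p .
$$

Outside this event, Lemma S2 yields

$$
2(\boldsymbol\epsilon,\mathbf h)_n\le\eta\|h\|_\lambda\qquad\text{for all }|J|\le2K\text{ and }h\in\mathcal F(J). \tag{S1}
$$

Take any $f\in\mathcal C_{\rm gr}$. Let $J$ be the set of indices counted by $G(\widehat f_n)$ or by $G(f)$, and let $h$ consist of the components of $\widehat f_n-f$ indexed by $J$. Then $|J|\le2K$ and $\mathbf h=(\widehat{\mathbf f}_n-\mathbf f^*)-(\mathbf f-\mathbf f^*)$. The triangle inequality for the seminorm $(\mathbf v,g)\mapsto[\|\mathbf v\|_n^2+\lambda\sum_J\Omega(g_{j,k})]^{1/2}$ gives

$$
\|h\|_\lambda\le\sqrt{L(\widehat f_n)}+\sqrt{L(f)}.
$$

Comparing the objective (1) at $\widehat f_n$ and at $f$, and then using (S1), we get

$$
L(\widehat f_n)-L(f)\le2(\boldsymbol\epsilon,\mathbf h)_n\le\eta\Big(\sqrt{L(\widehat f_n)}+\sqrt{L(f)}\Big).
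$$

Divide by the sum of the square roots; if it is zero, there is nothing to prove. Since $f$ was arbitrary, (4) follows.

For (5), take $t=0$ and square (4), using $(a+b)^2\le2a^2+2b^2$. The condition $\lambda\ge\sigma r_n^2$ gives $\sigma^2\lambda^{-1/2}/n\le\sigma^{3/2}r_n^2$. ∎

### S3. Proof of Corollary 1

Taking $f=f^*$ in (4) and squaring gives the prediction bound. The same choice gives

$$
\sqrt{\mu_n}\Big(\sqrt{G(\widehat f_n)}-\sqrt{G(f^*)}\Big)\le\sqrt{\lambda\Omega_{\rm gr}(f^*)}+\eta .
$$

If $G(\widehat f_n)>G(f^*)$, the difference in parentheses is at least $1/(2\sqrt K)$. Then $\mu_n\le8K[\lambda\Omega_{\rm gr}(f^*)+\eta^2]$, contrary to the assumption. ∎

### S4. Proof of Lemma S1

On each cell $Q$, average the tangent planes of $g$:

$$
Ag(x)=N^2\int_Q\big[g(z)+\nabla g(z)^\top(x-z)\big]\,dz,\qquad x\in Q .
$$

This is linear in $g$ and affine in $x$.

Suppose first that $g$ is smooth. Put $D=|g_{uu}|+2|g_{uv}|+|g_{vv}|$, so that $\|D\|_{L_2}^2\le6\,\Omega(g)$ by Cauchy–Schwarz. For $x,z\in Q$, the function $\varphi(s)=g(x+s(z-x))$ satisfies

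$$
\varphi(0)-\varphi(1)+\varphi'(1)=\int_0^1s\,\varphi''(s)\,ds,\qquad
|\varphi''(s)|\le N^{-2}D(x+s(z-x)).
$$

Averaging over $z\in Q$ gives

$$
|g(x)-Ag(x)|\le\int_0^1s\int_QD(x+s(z-x))\,dz\,ds .
$$

The map $z\mapsto x+s(z-x)$ sends $Q$ into itself and has Jacobian $s^2$. By Cauchy–Schwarz, the inner integral is therefore at most $N^{-1}s^{-1}\|D\|_{L_2}$. The factors $s$ and $s^{-1}$ cancel, leaving $|g(x)-Ag(x)|\le\|D\|_{L_2}/N$, as required.

For general $g$, we use the fact that functions smooth on the closed square are dense in $H^2$ (Adams and Fournier, 2003, Chapter 3). Take smooth $g_l\to g$ in $H^2$. Then $Ag_l\to Ag$ uniformly by the definition of $A$, and $g_l-Ag_l$ is uniformly Cauchy by the bound just proved. So $g_l$ converges uniformly to the continuous version of $g$, and the bound passes to the limit. ∎

### S5. Proof of Lemma S2

Take $N=\lceil\lambda^{-1/4}\rceil$. For $h\in\mathcal F(J)$, split each component as $Ah_{j,k}+(h_{j,k}-Ah_{j,k})$. Evaluating at the design points gives a decomposition

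$$
\mathbf h=\mathbf a(h)+\mathbf b(h)
$$

that is linear in $h$. The vector $\mathbf a(h)$ lies in a fixed subspace $V\subseteq\mathbb R^n$ with $\dim V\le3N^2|J|$. By Lemma S1 and Cauchy–Schwarz, each coordinate of $\mathbf b(h)$ satisfies

$$
b_i(h)^2\le\frac{6|J|}{N^2}\sum_{(j,k)\in J}\Omega(h_{j,k})\le\frac{6|J|}{N^2\lambda}\,\|h\|_\lambda^2 . \tag{S2}
$$

The seminorm $\|\cdot\|_\lambda$ comes from a positive semidefinite bilinear form. Hence the dual norm $\|\ell\|_*=\sup\{\ell(h):\|h\|_\lambda\le1\}$ on bounded linear functionals comes from an inner product. (This is the Riesz theorem, applied after factoring out the null vectors and completing.)

For $\mathbf v\in\mathbb R^n$, consider the functionals

$$
\ell_{\mathbf v}(h)=n^{-1/2}\,\mathbf v^\top\mathbf h,\qquad
\rho_{\mathbf v}(h)=n^{-1/2}\,\mathbf v^\top\mathbf b(h).
$$

Cauchy–Schwarz gives $\|\ell_{\mathbf v}\|_*^2\le\mathbf v^\top\mathbf v$, and $\rho_{\mathbf v}$ is bounded by (S2). Both depend linearly on $\mathbf v$, so there are positive semidefinite matrices $S_J$ and $W$ with

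$$
\|\ell_{\mathbf v}\|_*^2=\mathbf v^\top S_J\mathbf v,\qquad
\|\rho_{\mathbf v}\|_*^2=\mathbf v^\top W\mathbf v .
$$

The eigenvalues of $S_J$ thus lie in $[0,1]$, and the inequality in the lemma is $|\ell_{\mathbf v}(h)|\le\|\ell_{\mathbf v}\|_*\|h\|_\lambda$.

It remains to bound the trace. By (S2), each diagonal entry of $W$ is at most $6|J|/(nN^2\lambda)$. Moreover, $\ell_{\mathbf v}=\rho_{\mathbf v}$ whenever $\mathbf v\perp V$. Computing the trace in an orthonormal basis adapted to $V\oplus V^\perp$, we find

$$
\operatorname{tr}S_J\le\dim V+\operatorname{tr}W\le3N^2|J|+\frac{6|J|}{N^2\lambda}\le|J|\big(6+12\lambda^{-1/2}\big),
$$

because $\lambda^{-1/2}\le N^2\le2+2\lambda^{-1/2}$. ∎

### S6. Proof of Proposition 2.2

Here the objective (1) equals $\|\boldsymbol\epsilon\|_n^2-2(\boldsymbol\epsilon,\mathbf f)_n+L(f)$, and $L(sf)=s^2L(f)$. Along the feasible line $s\mapsto s\widehat f_n$ it is minimized at $s=1$, so $(\boldsymbol\epsilon,\widehat{\mathbf f}_n)_n=L(\widehat f_n)$. Consequently,

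$$
L(\widehat f_n)\ge2(\boldsymbol\epsilon,\mathbf f)_n-L(f)\qquad\text{for all }f\in\mathcal C_{\rm gr}. \tag{S3}
$$

Fix a smooth function $\phi$ with compact support in $(-1/2,1/2)^2$ and $\phi(0)=1$. (It may be chosen to integrate to zero in each variable, so that the example also respects the usual ANOVA constraints.) Put $a=\Omega(\phi)>0$ and $N=\lfloor(4a\lambda)^{-1/4}\rfloor$. Then $N^2\sim(4ac_1\sigma)^{-1/2}n^{1/3}$, so $1\le N^2\le n$ for large $n$.

Place the points $(x_{i1},x_{i2})$ at the cell centers $z_Q$, as evenly as possible. Each center is used $n_Q\ge n/(2N^2)$ times. Let $\bar\epsilon_Q$ be the average noise at $z_Q$, and let $f$ have the single component

$$
f_{1,2}(z)=\sum_Q\bar\epsilon_Q\,\phi\big(N(z-z_Q)\big).
$$

The summands have disjoint supports, so

$$
(\boldsymbol\epsilon,\mathbf f)_n=\|\mathbf f\|_n^2=\frac1n\sum_Qn_Q\bar\epsilon_Q^{\,2},\qquad
\lambda\Omega_{\rm gr}(f)=\lambda aN^2\sum_Q\bar\epsilon_Q^{\,2}\le2\lambda aN^4\|\mathbf f\|_n^2\le\tfrac12\|\mathbf f\|_n^2 .
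$$

By (S3), $L(\widehat f_n)\ge\|\mathbf f\|_n^2/2$. The variable $n\|\mathbf f\|_n^2/\sigma^2$ is chi-squared with $N^2\to\infty$ degrees of freedom, so its ratio to $N^2$ tends to one in probability. The claim follows with $c=1/(5\sqrt a)$. ∎

### S7. Higher-order roughness penalties

Fix $m\ge2$. Let the components lie in $H^m$, and let $\Omega$ be the sum of the squared $L_2$ norms of the derivatives of order $m$. Below, $C_m$ denotes constants depending only on $m$.

In Section S4, average the Taylor polynomials of degree $m-1$. Up to sign, the remainder is $\int_0^1s^{m-1}\varphi^{(m)}(s)\,ds/(m-1)!$, and the same change of variables gives

$$
\sup|g-Ag|^2\le C_mN^{2-2m}\,\Omega(g).
$$

With $N=\lceil\lambda^{-1/(2m)}\rceil$, Section S5 then gives

$$
\operatorname{tr}S_J\le C_m|J|\big(N^2+N^{2-2m}/\lambda\big)\le C_m|J|\big(1+\lambda^{-1/m}\big).
$$

Section S2 now yields (4) with $\lambda^{-1/m}$ in place of $\lambda^{-1/2}$ and $C_m$ in place of $14$. For $r_n=n^{-m/(2m+2)}$ and $\lambda\ge\sigma r_n^2$, we have $\lambda^{-1/m}/n\le\sigma^{-1/m}r_n^2$. Hence (2) implies (3) for this $r_n$, with $c_1=1$ and $C=C_mK\max(1,\sigma^{-1/m})$. ∎
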